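# Layered Transmission of Qubits over Quantum-Limited Amplifiers of Unknown Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum-limited amplifier has positive quantum capacity at every gain. A sender who does not know the gain can therefore try to arrange qubits in layers, so that more of them survive when the gain is lower. We determine the capacity region for this task for any finite set of gains $\kappa_1>\dots>\kappa_K>1$ and any mean photon-number constraint. The receiver knows the gain, and there is no feedback or entanglement assistance. Optimal codes come from dividing the reference arm of a two-mode squeezed vacuum among the layers with beam splitters. The converse rests on a monotonicity theorem for the joint entropy of the amplifier's idler modes and an arbitrary finite-dimensional reference. When the energy constraint is removed, the region, in qubits, equals the capacity region, in bits, of the classical complex Gaussian broadcast channel with unit power and noise variances $\kappa_k-1$.

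## I. INTRODUCTION

A sender who does not know how noisy a channel is need not code for the worst case alone. Cover proposed treating each possible noise level as a separate receiver and superposing one message for each [1]. Bergmans proved that Gaussian superposition codes are optimal for additive Gaussian noise [2], and the method became the broadcast approach to fading channels [3].

Superposition coding of classical messages carries over to quantum channels [4], including bosonic ones [5]. Qi and Wilde [6] found the classical broadcast region of the quantum-limited amplifier, together with its trade-off regions, using a minimum output-entropy theorem [7]. That theorem was later extended to multimode entanglement-breaking channels [8]. A recent preprint proves the entropy photon-number inequality and obtains the classical broadcast region of the pure-loss channel [9].

Less is known when the messages are qubits. Compound-channel codes protect one fixed number of qubits against a whole family of channels [10]. Work on quantum broadcast channels treats qubits for one receiver together with bits for another [4, 11], or separate quantum messages for physically distinct receivers [12]. For an amplifier of known gain $\kappa$ and input photon number $N_S$, the quantum capacity is [6, 13]

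$$
Q^*(\kappa)=g\big((\kappa-1)(N_S+1)+N_S\big)-g\big((\kappa-1)(N_S+1)\big), \tag{1}
$$

where $g(x)=(x+1)\log_2(x+1)-x\log_2x$. Two-way classical communication does not increase it [14].

Qi and Wilde observed that their trade-off regions shrink as the gain grows. However, (1) never reaches zero, and each gain calls for a different code. This leads to the question studied here: *what can a single quantum code achieve at several gains at once?* The question arises when a signal may be read out at any stage of a chain of amplifiers. It also arises in the amplifier model of the Unruh effect used in [6], when the sender does not know the receiver's acceleration.

We answer it for any finite set of gains $\kappa_1>\dots>\kappa_K>1$, without feedback or entanglement assistance. Layer $k$ carries $Q_k$ qubits per mode. It must be recoverable, by a receiver who knows the gain, whenever the gain is at most $\kappa_k$. With $s_k=\kappa_k-1$, the capacity region consists of the nonnegative rates satisfying

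$$
Q_k\le g\big(s_k(N_S+1)+\lambda_{k-1}N_S\big)-g\big(s_k(N_S+1)+\lambda_kN_S\big),\qquad k=1,\dots,K, \tag{2}
$$

for some $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_K=0$. The case $K=1$ is (1). To our knowledge, the problem has not been considered for $K\ge2$.

The main difficulty is the converse. An undecoded layer may be entangled with a reference system, and that reference then acts as part of the environment for the other layers. We must therefore control the joint entropy of the idler modes and an arbitrary reference, which the inequalities of [7–9] do not address. We do so by adapting the estimation-theoretic converse of Guo, Wu, Shamai, and Verdú [15].

Section II states the entropy theorem. Section III proves achievability and the converse, compares the region with time sharing, and removes the energy constraint. Section IV treats a random gain. Section V relates the entropy theorem to earlier inequalities, and Section VI lists open questions. The appendices contain two facts about $g$ and the proof of the entropy theorem.

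## II. AN ENTROPY THEOREM FOR THE IDLER

The quantum-limited amplifier of gain $\kappa=1+s$ acts as

$$
\hat b=\sqrt{1+s}\,\hat a+\sqrt s\,\hat e^\dagger,\qquad \hat c=\sqrt s\,\hat a^\dagger+\sqrt{1+s}\,\hat e ,
$$

with $\hat e$ in the vacuum. For an $n$-mode input $A^n$, we write $B_s$ for the $n$ signal outputs and $C_s$ for the $n$ idler outputs. Let the input have $N$ photons per mode on average, and put $P=N+1$. Then $B_s$ has $N+sP$ photons per mode and $C_s$ has $sP$.

We use four standard facts.

**(F1)** The idler can be simulated by heterodyning the input and preparing a coherent state [16]. For any state $\rho_{UA^n}$,

$$
\rho_{UC_s}=\int\frac{d^{2n}z}{\pi^n}\,\langle z^*|\rho_{UA^n}|z^*\rangle\otimes|\sqrt s\,z\rangle\langle\sqrt s\,z| . \tag{3}
$$

The mean of $|z|^2$ is $nP$.

**(F2)** Heterodyning $B_t$ and dividing the outcome by $\sqrt{1+t}$ is equivalent to heterodyning the input. Hence, for all $s,t>0$, there is a channel that turns $B_t$ into $C_s$. It maps the $n$-mode thermal state with $N+tP$ photons per mode to the one with $sP$.

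**(F3)** For $s\le t$, a pure-loss channel of transmissivity $s/t$ turns $C_t$ into $C_s$.

**(F4)** On finitely many modes together with a finite-dimensional system, the entropy is trace-norm continuous on every set of states with bounded mean photon number [17].

To check (F1) and (F2), compute the normally ordered characteristic function of $\hat c$ and the antinormally ordered one of $\hat b$. In both, the vacuum mode contributes a factor of one. Fact (F3) follows from (3).

**Theorem 1.** *Let $\rho_{UA^n}$ be a state with $U$ finite-dimensional and with $N<\infty$ photons per mode on average. Put $P=N+1$ and $F(s)=\frac1nH(UC_s)$. Let $\Delta$ be a constant such that*

$$
F(s)+\Delta\ge g(sP)\qquad\text{for all }s>0. \tag{4}
$$

*Then*

$$
x(s)=g^{-1}\big(F(s)+\Delta\big)-sP \tag{5}
$$

*is nonnegative and nondecreasing on $(0,\infty)$.*

The proof is in Appendix B. One can read $x(s)$ as the number of thermal photons by which $U$ raises the entropy of the idler. The constant $\Delta$ compensates for the input not being thermal. For the Gaussian states used in Section III A, one can take $\Delta=0$, and $x(s)$ is then constant.

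## III. LAYERED QUANTUM COMMUNICATION

Fix $\kappa_1>\dots>\kappa_K>1$ and $0<N_S<\infty$. Alice holds systems $M_1,\dots,M_K$ with $\dim M_k=\lceil2^{nQ_k}\rceil$. Each $M_k$ is in a maximally entangled state $\Phi_k$ with a reference $R_k$. We abbreviate $R_{>k}=R_{k+1}\cdots R_K$, use similar notation for other ranges, and write $R$ for all the references.

An $(n,Q_1,\dots,Q_K,\varepsilon)$ *layered code* consists of an encoding channel $M_1\cdots M_K\to A^n$ and decoding channels $\mathcal D_k:B_{s_k}\to M_1\cdots M_k$. It must satisfy two conditions:

1. The encoded state has mean total photon number at most $nN_S$.
2. For each $k$, amplification with gain $\kappa_k$ followed by $\mathcal D_k$ returns $\Phi_1\otimes\dots\otimes\Phi_k$ with fidelity at least $1-\varepsilon$.

A rate tuple is achievable if such codes exist for every $\varepsilon>0$ and all large $n$. The *layered quantum capacity region* is the closure of the set of achievable tuples.

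Gains multiply under composition. A receiver whose gain is below $\kappa_k$ can therefore amplify further and then use $\mathcal D_k$.

### A. Achievable rate region

**Theorem 2.** *Every nonnegative rate tuple satisfying (2), for some $1=\lambda_0\ge\dots\ge\lambda_K=0$, lies in the layered quantum capacity region.*

We use state merging [18, Propositions 3 and 4 and the proof of Theorem 2] in the following form. Let $\rho_{SE}$ be finite-dimensional and let $0<Q<H(S|E)$. Then there are measurements on $S^n$, with outcome $W$, one Kraus operator per outcome, and a quantum output $R'$ of dimension $\lceil 2^{nQ}\rceil$, such that

$$
\big\|\rho_{WR'E^n}-\rho_W\otimes\pi_{R'}\otimes\rho_E^{\otimes n}\big\|_1\to0 . \tag{6}
$$

Here $\pi$ is the maximally mixed state. We apply this result once per layer, much as it is applied once per sender in the multiple-access codes of [18].

**Proof.** Omit any layer with $\lambda_{k-1}=\lambda_k$, since its rate is zero. By closure, we may assume that each $Q_k$ is positive and satisfies (2) strictly.

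*The input state.* Take a two-mode squeezed vacuum on $SA$ with $N_S$ photons in each mode, and put $P_S=N_S+1$. Use beam splitters to divide $S$ into modes $S_1,\dots,S_K$, sending the fraction $\lambda_{k-1}-\lambda_k$ to $S_k$.

In (3), the variable $z$ is now Gaussian with variance $P_S$. Given $z$, the mode $S_k$ is coherent with amplitude $\sqrt{(\lambda_{k-1}-\lambda_k)N_S/P_S}\,z$, and the idler is coherent with amplitude $\sqrt s\,z$. A passive unitary collects the amplitudes of $S_{>k}$ and the idler into one mode, which is then thermal. For one channel use, this gives

$$
H(S_{>k}C_s)=g(sP_S+\lambda_kN_S).
$$

Thus the right side of (2) equals $H(S_k|S_{>k}C_{s_k})$.

Project $A$ onto at most $L$ photons and renormalize. The state remains pure, all the $S_k$ become finite-dimensional, and $A$ has mean photon number $N'<N_S$. By (F4), we can choose $L$ so large that

$$
Q_k<H(S_k|S_{>k}C_{s_k})\ \text{ for all }k,\qquad \log_2(L+1)>\sum_kQ_k .
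$$

*Decoupling one layer.* We claim that (6) holds with $S=S_k$ and $E=S_{>k}C_{s_k}$, although the idler is infinite-dimensional.

By purity, $Q_k<-H(S_k|S_{<k}B_{s_k})$. Apply to the signal a channel that projects onto a bounded photon number and outputs the vacuum on failure, and call its output $B'$. By (F4), $Q_k<-H(S_k|S_{<k}B')$ if the cutoff is large enough. Hence (6) holds for a finite-dimensional purification $E'$ of $S_{\le k}B'$.

Every extension of the state of $S_{\le k}B'$ arises from a channel on $E'$. In particular $S_{>k}C_{s_k}$ does, and the claim follows from monotonicity of the trace distance.

*Decoupling all layers.* Take $n$ copies of the truncated state and perform all $K$ measurements, with outcomes $W=(W_1,\dots,W_K)$ and outputs $R_1,\dots,R_K$.

Fix $k$ and let $j\le k$. In the estimate (6) for layer $j$, apply the measurements of the layers above $j$, and use (F3) to turn $C_{s_j}$ into $C_{s_k}$. We obtain

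$$
\big\|\rho_{W_{\ge j}R_{\ge j}C_{s_k}}-\rho_{W_j}\otimes\pi_{R_j}\otimes\rho_{W_{>j}R_{>j}C_{s_k}}\big\|_1\to0 .
$$

Let $\psi^w_{RA^n}$ be the pure state conditioned on $W=w$. Combining these estimates for $j=1,\dots,k$ by the triangle inequality shows that

$$
\eta(w)=\sum_{k=1}^K\big\|\psi^w_{RC_{s_k}}-\pi_{R_{\le k}}\otimes\psi^w_{R_{>k}C_{s_k}}\big\|_1 \tag{7}
$$

tends to zero on average over $w$.

The measurements do not change the average state of $A^n$. Choose $N''\in(N',N_S)$. By Markov's inequality, $\psi^w$ has at most $N''$ photons per mode with probability at least $1-N'/N''$. For each $n$ we can therefore fix an outcome with this property, in such a way that $\eta(w)\to0$.

*Encoder and decoders.* The term $k=K$ of (7) shows that $\psi^w_R$ approaches $\pi_R$. By Uhlmann's theorem, there is an isometry from $M_1\cdots M_K$ into the space with at most $L$ photons in each mode whose encoded state approaches $\psi^w$ in trace norm. This isometry is the encoder. The photon number per mode is bounded by $L$ on its range, so the energy constraint holds for large $n$.

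For the encoded state, the quantity (7) also tends to zero. Since $B_{s_k}$ purifies $RC_{s_k}$, Uhlmann's theorem gives a decoder on $B_{s_k}$ that recovers $\Phi_1\otimes\dots\otimes\Phi_k$ with fidelity tending to one. ∎

### B. Outer bound for the capacity region

**Theorem 3.** *For gains $\kappa_1>\dots>\kappa_K>1$ and $0<N_S<\infty$, the layered quantum capacity region of the quantum-limited amplifier equals the region of Theorem 2.*

**Proof.** Consider an achievable tuple and a code with error $\varepsilon$. We use only the energy constraint on the encoded state $\psi_{RA^n}$ and the fact that $\Phi_k$ can be recovered at gain $\kappa_k$. Layers of rate zero can be discarded and restored at the end by setting $\lambda_k=\lambda_{k-1}$. We may thus assume that every $Q_k$ is positive.

*Reduction to a pure state.* Decompose $\psi$ into pure states. By Markov's inequality, the components with at most $N_S(1+\sqrt\varepsilon)$ photons per mode have total weight at least $\sqrt\varepsilon/2$. The sum of the $K$ infidelities has mean at most $K\varepsilon$. One of these components therefore has every infidelity at most $\varepsilon'=2K\sqrt\varepsilon$.

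Replace $\psi$ by that component. Let $N\le N_S(1+\sqrt\varepsilon)$ be its photon number per mode, and put $P=N+1$.

*Entropic bounds on the rates.* Define

$$
F_k(s)=\tfrac1nH(R_{>k}C_s),\qquad k=0,\dots,K .
$$

Then $F_K(s)=\frac1nH(C_s)$, and purity gives $F_0(s)=\frac1nH(B_s)$.

A state with fidelity at least $1-\varepsilon'$ to a maximally entangled state of rank $d$ has coherent information at least $(1-2\varepsilon')\log_2d-1$. This follows by twirling it to an isotropic state, which cannot increase the coherent information. Put

$$
\tilde Q_k=(1-2\varepsilon')Q_k-1/n ,
$$

which is positive for small $\varepsilon$ and large $n$. Data processing and weak monotonicity give

$$
\tilde Q_k\le-\tfrac1nH(R_k|B_{s_k})\le\tfrac1nH(R_k|R_{>k}C_{s_k})=F_{k-1}(s_k)-F_k(s_k). \tag{8}
$$

For $0<k<K$, the function $F_k$ enters (8) twice: negatively at $s_k$, and positively at $s_{k+1}$. Theorem 1 will relate the two values.

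*A common constant $\Delta$.* Set

$$
\Delta=g(N+s_1P)-F_0(s_1).
$$

Let $\theta_y$ be the thermal state with mean photon number $y$. An $n$-mode state $\sigma$ with $y$ photons per mode satisfies $D(\sigma\|\theta_y^{\otimes n})=ng(y)-H(\sigma)$. By (F2) and data processing, for every $s>0$,

$$
g(sP)-F_K(s)=\tfrac1nD\big(\psi_{C_s}\big\|\theta_{sP}^{\otimes n}\big)\le\tfrac1nD\big(\psi_{B_{s_1}}\big\|\theta_{N+s_1P}^{\otimes n}\big)=\Delta .
$$

By (3), the state of $R_{>k}$ and $C_s$ is separable, so $F_k(s)\ge F_K(s)$. Thus (4) holds for every $F_k$, with the same $\Delta$.

By Theorem 1, we can write

$$
F_k(s)+\Delta=g\big(sP+x_k(s)\big),
$$

where each $x_k$ is nonnegative and nondecreasing. The choice of $\Delta$ gives $x_0(s_1)=N$.

*The parameters $\lambda_k$.* Define $N_0=N$ and $N_k=x_k(s_k)$ for $k\ge1$. For $k\ge2$ we have $s_k<s_{k-1}$, and hence $x_{k-1}(s_k)\le N_{k-1}$. For $k=1$ this holds with equality. The constant $\Delta$ cancels in (8), leaving

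$$
\tilde Q_k\le g(s_kP+N_{k-1})-g(s_kP+N_k). \tag{9}
$$

Since every $\tilde Q_k$ is positive, $N=N_0>N_1>\dots>N_K\ge0$. Put $\lambda_k=N_k/N$ for $k<K$, and put $\lambda_K=0$, which only weakens the last bound. Then

$$
\tilde Q_k\le g\big(s_k(N+1)+\lambda_{k-1}N\big)-g\big(s_k(N+1)+\lambda_kN\big). \tag{10}
$$

By Lemma 6(b) in Appendix A, we may replace $N$ in (10) by $N_S(1+\sqrt\varepsilon)$. Let $n\to\infty$ and $\varepsilon\to0$ along a sequence on which the $\lambda_k$ converge. This proves (2). The region defined by (2) is closed, so it also contains all limits of achievable tuples. ∎

The first step of the proof allows the decoders to depend on the pure component. Consequently, shared randomness and free forward classical communication do not enlarge the region.

### C. Comparison with time sharing and large-$N_S$ limit

Time sharing among single-gain codes, each using $N_S$ photons per mode, achieves $\sum_kQ_k/Q^*(\kappa_k)\le1$. For $K=2$, put $\nu_k=s_k(N_S+1)$ and $x=\lambda_1N_S$. The boundary of (2) joins the same two endpoints as the time-sharing line, with slope

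$$
\frac{dQ_2}{dQ_1}=-\frac{g'(\nu_2+x)}{g'(\nu_1+x)} .
$$

By Lemma 6(a), this boundary is strictly concave. It therefore lies strictly above that line except at the endpoints.

For example, take $N_S=200$, $\kappa_1=2$, and $\kappa_2=1.01$. The single-gain capacities are about $0.995$ and $6.34$ qubits per mode. The choice $\lambda_1=0.07$ gives $(Q_1,Q_2)\approx(0.898,\,2.73)$. At the same $Q_1$, time sharing gives $Q_2\approx0.62$.

**Corollary 4.** *Without an energy constraint, the layered quantum capacity region for $\kappa_1>\dots>\kappa_K>1$ consists of the nonnegative rates satisfying*

$$
Q_k\le\log_2\!\left(1+\frac{\alpha_k}{\kappa_k-1+\sum_{j>k}\alpha_j}\right),\qquad k=1,\dots,K, \tag{11}
$$

*for some $\alpha_k\ge0$ with $\sum_k\alpha_k=1$.*

**Proof.** Put $\alpha_k=\lambda_{k-1}-\lambda_k$. By Lemma 6(b), the right side of (2) increases to that of (11) as $N_S\to\infty$. This proves achievability.

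For the converse, truncate the encoded state so that it has finite energy and error at most $2\varepsilon$. The proof of Theorem 3 then gives (10) for some finite $N$. Whatever the value of $N$, the right side of (10) is at most that of (11). ∎

Equation (11) is the Cover–Bergmans region [1, 2] of the classical complex Gaussian broadcast channel with power one and noise variances $\kappa_k-1$. For $K=1$ it is the known capacity $\log_2[\kappa/(\kappa-1)]$ [19]. For $K=2$ it reduces to one inequality:

$$
\kappa_1\,2^{-Q_1}\ \ge\ (\kappa_2-1)\,2^{Q_2}+\kappa_1-\kappa_2 .
$$

Without an energy constraint, the advantage over time sharing can approach a factor of $K$. Take $s_k=2^{-T^k}$ with $T$ large, and $\lambda_k=s_k$ for $0<k<K$. Then (11) allows $Q_k=T^k-T^{k-1}-1$, while the capacity at gain $\kappa_k$ is at most $T^k+1$. As $T\to\infty$, the ratio of each layer's rate to its single-gain capacity tends to one.

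## IV. AMPLIFIER WITH RANDOM GAIN

Suppose that the gain is drawn once from a known distribution on $\{\kappa_1,\dots,\kappa_K\}$ and stays fixed throughout the block. Layer $k$ is decoded with probability $\mu_k=\Pr[\kappa\le\kappa_k]$, so a layered code has expected rate $\sum_k\mu_kQ_k$. We maximize this by the marginal-utility method from classical broadcast channels [20].

**Corollary 5.** *For such a gain distribution and $0<N_S<\infty$, the supremum of the expected rates of layered codes is*

$$
\int_0^{N_S}\max_k\ \mu_k\log_2\!\left(1+\frac1{(\kappa_k-1)(N_S+1)+x}\right)dx . \tag{12}
$$

**Proof.** The right side of (2) is the integral of $g'(\nu_k+x)$ over $[\lambda_kN_S,\lambda_{k-1}N_S]$. These intervals partition $[0,N_S]$, so Theorem 3 shows that (12) is an upper bound.

For $j<k$, Lemma 6(a) shows that $g'(\nu_j+x)/g'(\nu_k+x)$ increases with $x$. The smallest maximizing index in (12) is therefore a nonincreasing function of $x$. Its level sets are intervals in the order required by (2), and the corresponding $\lambda_k$ attain (12). ∎

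## V. DISCUSSION

The converses in [6] bound an output entropy in terms of an input entropy. Layered quantum codes call for a different comparison, because the references $R_{>k}$ in (8) may be entangled with the input and need not be bosonic modes.

The closest earlier inequality that we know is the conditional entropy power inequality of De Palma and Huber [21]. It allows a quantum memory, and it can be applied to a vacuum displaced by $\sqrt\delta\,z$ with memory $UC_s$. This also compares $F(s+\delta)$ with $F(s)$. That inequality is expressed through entropy powers, and the Gaussian states of Section III A saturate it only in the limit of infinite energy. Theorem 1 uses the input energy and is tight for these states at every $N_S$.

Our proof follows a classical pattern: express the derivative of an entropy as a minimum mean-square error [22], and then prove a single-crossing property [15]. Operator-valued estimators go back to Personick [23] and to Yuen and Lax [24]. Writing an entropic quantity as an integral of quadratic optimization problems is the idea behind Kosaki's variational formula [25].

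The quantum setting requires one further step. The derivative is an integral over operator orderings, and a bound on this integral does not bound the error for each ordering. Lemma 8(b) supplies a second single-crossing property, in the ordering parameter, which allows the comparison to pass through the integral.

## VI. CONCLUSION

We have found the layered quantum capacity region of the quantum-limited amplifier for any finite set of gains above one, with or without a mean photon-number constraint. Dividing the reference arm of a two-mode squeezed vacuum is optimal. Without the energy constraint, the region equals that of a classical Gaussian broadcast channel with unit power.

The converse depends on the measure-and-prepare form (3) of the complementary channel. It does not apply to the pure-loss channel or to amplifiers with thermal noise, and we leave their layered regions open. It would also be useful to combine layering with the trade-off among bits, qubits, and entanglement in [6].

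## APPENDIX A: TWO FACTS ABOUT $g$

**Lemma 6.**

*(a) The function $\ln g'$ is strictly convex on $(0,\infty)$.*

*(b) For $s>0$ and $\lambda\ge\lambda'\ge0$, the difference $g(s(N+1)+\lambda N)-g(s(N+1)+\lambda'N)$ is nondecreasing in $N\ge0$. It tends to $\log_2\frac{s+\lambda}{s+\lambda'}$ as $N\to\infty$.*

**Proof.** We have

$$
g'(x)\ln2=\ln\!\Big(1+\frac1x\Big)=\int_0^1\frac{du}{x+u}. \tag{A1}
$$

Differentiating under the integral and applying the Cauchy–Schwarz inequality gives $2(g'')^2\le g'g'''$. This proves (a).

For (b), put $p=s+\lambda$. Then

$$
\ln2\,\frac{d}{dN}g(s+pN)=\int_0^1\frac{p\,du}{s+u+pN},
$$

which increases with $p$. The limit follows because $g(x)-\log_2x$ converges as $x\to\infty$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Theorem 1 does not depend on the base of the logarithm. In this appendix, all entropies, $g$, and $\Delta$ are measured in nats.

We first replace the integral in (3) by a finite sum. Let $z$ range over a finite subset of $\mathbb C^n$, and let $\omega_z\ge0$ be operators on $U$ with total trace one. For $s>0$, put

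$$
\rho_z=\omega_z\otimes|\sqrt s\,z\rangle\langle\sqrt s\,z|,\qquad\rho=\sum_z\rho_z,\qquad F(s)=\tfrac1nH(\rho).
$$

Let $P=\frac1n\sum_z|z|^2\operatorname{Tr}\omega_z$, and assume that $P>0$.

The support $\mathcal K$ of $\rho$ is finite-dimensional. Its dimension does not depend on $s>0$, because distinct coherent states are linearly independent. The nonzero spectrum of $\rho$ is thus the spectrum of a positive definite Gram matrix that depends smoothly on $s$. Hence $F$ is smooth.

An *estimator* is a tuple $X=(X_1,\dots,X_n)$ of operators such that each $X_j$ and $X_j^\dagger$ is defined on $\mathcal K$. For an ordering parameter $u\in(0,1]$, its error is

$$
\mathcal E_u(X)=\frac1n\sum_{j,z}\Big[(1-u)\big\|(X_j-z_j)\rho_z^{1/2}\big\|_2^2+u\big\|(X_j-z_j)^\dagger\rho_z^{1/2}\big\|_2^2\Big].
$$

Let $m_u(s)=\min_X\mathcal E_u(X)\ge0$. Expanding the squares gives

$$
\mathcal E_u(X)=P-2\beta+(1-u)r+u\ell, \tag{B1}
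$$

where

$$
\beta=\frac1n\sum_{j,z}\operatorname{Re}\big(z_j\operatorname{Tr}X_j^\dagger\rho_z\big),\qquad r=\frac1n\sum_j\|X_j\rho^{1/2}\|_2^2,\qquad\ell=\frac1n\sum_j\|X_j^\dagger\rho^{1/2}\|_2^2 .
$$

The Cauchy–Schwarz inequality gives $\beta^2\le Pr$ and $\beta^2\le P\ell$.

Compressing $X$ to $\mathcal K$ preserves $\beta$ and does not increase $r$ or $\ell$. So the minimum can be taken over operators on $\mathcal K$. In particular, it is unchanged when one isometry is applied to all the $\rho_z$.

**Lemma 7.** *For every $s>0$,*

$$
F'(s)=\int_0^1m_u(s)\,\frac{du}{u}.
$$

**Proof.** Put $Z_j=\hat c_j/\sqrt s$. Then $Z_j\rho_z=z_j\rho_z$, so $Z_j$ maps $\mathcal K$ into itself. Diagonalize $\rho=\sum_ap_a|a\rangle\langle a|$ on $\mathcal K$, and define

$$
\gamma_{ab}=\frac{p_b}{n}\sum_j|\langle a|Z_j|b\rangle|^2 .
$$

These weights sum to $\frac1n\sum_j\operatorname{Tr}Z_j\rho Z_j^\dagger=P$.

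Differentiating the coherent states gives

$$
\frac{d\rho}{ds}=\sum_j\Big(\tfrac12\{Z_j^\dagger Z_j,\rho\}-Z_j\rho Z_j^\dagger\Big).
$$

Since the rank and the trace of $\rho$ are constant,

$$
F'(s)=-\frac1n\sum_a\Big\langle a\Big|\frac{d\rho}{ds}\Big|a\Big\rangle\ln p_a=\sum_{a,b}\gamma_{ab}\ln\frac{p_a}{p_b}. \tag{B2}
$$

For an estimator supported on $\mathcal K$, Eq. (B1) reads

$$
\mathcal E_u(X)=P+\frac1n\sum_{j,a,b}\Big[\big((1-u)p_b+up_a\big)|X_{j,ab}|^2-2p_b\operatorname{Re}\big(X_{j,ab}^*Z_{j,ab}\big)\Big].
$$

Minimizing over each matrix element separately gives

$$
m_u(s)=\sum_{a,b}\gamma_{ab}\Big[1-\frac{p_b}{(1-u)p_b+up_a}\Big]=u\sum_{a,b}\gamma_{ab}\,\frac{p_a-p_b}{p_b+u(p_a-p_b)} .
$$

Dividing by $u$ and integrating over $(0,1]$ yields (B2). ∎

**Lemma 8.** *Let $s>0$ and $u\in(0,1]$.*

*(a) For every $\delta>0$,*

$$
m_u(s+\delta)\le\frac{u\,m_u(s)}{u+\delta\,m_u(s)} .
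$$

*(b) Let $y>0$. If $m_u(s)\le uP/(y+u)$, then $m_v(s)\le vP/(y+v)$ for all $v\in[u,1]$.*

**Proof.** Let $X$ be an optimal estimator for $m_u(s)$, supported on $\mathcal K$.

(a) Beam splitters map $|\sqrt{s+\delta}\,z\rangle$ isometrically to $|\sqrt s\,z\rangle\otimes|\sqrt\delta\,z\rangle$. Let $\hat d_j$ be the annihilation operators of the second factor. For real $t$, consider the estimator $X_j'=(1-t\sqrt\delta)X_j+t\hat d_j$. Then

$$
X_j'-z_j=(1-t\sqrt\delta)(X_j-z_j)+t(\hat d_j-\sqrt\delta\,z_j).
$$

The operator $\hat d_j-\sqrt\delta z_j$ annihilates $|\sqrt\delta z\rangle$. Its adjoint maps $|\sqrt\delta z\rangle$ to an orthogonal unit vector. The cross terms therefore vanish, and

$$
\mathcal E_u(X')=(1-t\sqrt\delta)^2m_u(s)+ut^2 .
$$

Taking $t=\sqrt\delta\,m_u(s)/(u+\delta m_u(s))$ proves (a).

(b) Put $q_v=(1-v)r+v\ell$. By (B1) and the hypothesis,

$$
2\beta-q_u\ge\frac{Py}{y+u}>0 .
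$$

Hence $\beta>0$, and so $r,\ell>0$. Since $2\beta-q_u\le\beta^2/q_u$, we obtain $q_u\le\frac{\beta^2}{P}(1+\frac uy)$. Using $r\ge\beta^2/P$ and $v\ge u$, we find

$$
q_v=\frac vu\,q_u-\Big(\frac vu-1\Big)r\le\frac{\beta^2}{P}\Big(1+\frac vy\Big).
$$

The rescaled estimator $(\beta/q_v)X$ then has error

$$
P-\frac{\beta^2}{q_v}\le\frac{vP}{y+v}
$$

at ordering parameter $v$. ∎

**Lemma 9 (single crossing).** *Let $s,y>0$. If $F'(s)\le Pg'(y)$, then $F'(s+\delta)\le Pg'(y+\delta P)$ for all $\delta>0$.*

**Proof.** Put

$$
f(u)=\frac{m_u(s)}u,\qquad h(u)=\frac P{y+u},\qquad\phi(t)=\frac t{1+\delta t}.
$$

By Lemma 7 and (A1), the hypothesis says that $\int_0^1(f-h)\,du\le0$. By Lemma 8(b), there is $u_0\in[0,1]$ such that $f>h$ for $u<u_0$ and $f\le h$ for $u>u_0$.

The function $\phi$ is increasing and concave on $[0,\infty)$, and $h$ is decreasing. Hence $\phi'(h(u))$ is positive and increasing in $u$. It follows that

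$$
\phi(f(u))-\phi(h(u))\le\phi'(h(u))\,[f(u)-h(u)]\le\phi'(h(u_0))\,[f(u)-h(u)] .
$$

The first inequality is concavity. The second uses the sign of $f-h$ on each side of $u_0$.

Integrating gives $\int\phi(f)\,du\le\int\phi(h)\,du$. By Lemmas 7 and 8(a),

$$
F'(s+\delta)\le\int_0^1\phi(f)\,du\le\int_0^1\frac{P\,du}{y+\delta P+u}=Pg'(y+\delta P).\qquad∎
$$

**Proof of Theorem 1.** Now let $F$, $P$, and $x$ be as in the theorem. Nonnegativity of $x$ is a restatement of (4).

Suppose, for a contradiction, that $x(t_1)<x(t_0)$ for some $0<t_0<t_1$. Put

$$
G(s)=g\big(x(t_0)+sP\big),\qquad\xi=G(t_1)-F(t_1)-\Delta>0 .
$$

Since $G(t_0)=F(t_0)+\Delta$,

$$
F(t_1)-F(t_0)=G(t_1)-G(t_0)-\xi. \tag{B3}
$$

Choose measurable maps $\tau_i:\mathbb C^n\to\mathbb C^n$ with finite range, such that $|\tau_i(z)|\le|z|$ and $\tau_i(z)\to z$ for every $z$. In (3), replace $|\sqrt s\,z\rangle$ by $|\sqrt s\,\tau_i(z)\rangle$. This gives finite ensembles of the kind studied above, with entropy functions $F_i$ and powers $P_i$.

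By dominated convergence, $P_i\to P$ and the states converge in trace norm for each $s$. Their mean photon numbers are at most $nsP$, so (F4) gives $F_i(s)\to F(s)$. Put $G_i(s)=g(x(t_0)+sP_i)$.

For large $i$, Eq. (B3) implies

$$
F_i(t_1)-F_i(t_0)<G_i(t_1)-G_i(t_0).
$$

By the mean value theorem, $F_i'\le G_i'$ at some point of $(t_0,t_1)$. Lemma 9 extends this inequality to all later points. Integrating from $t_1$ and letting $i\to\infty$, we obtain

$$
F(s)-F(t_1)\le G(s)-G(t_1)\qquad\text{for all }s>t_1 .
$$

Together with (4), this gives

$$
g(sP)\le F(s)+\Delta\le g\big(x(t_0)+sP\big)-\xi\qquad\text{for all }s>t_1 .
$$

But $g(x(t_0)+sP)-g(sP)\to0$ as $s\to\infty$, which contradicts $\xi>0$. ∎
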